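# The Exact Value of Self-Interested Free Clients in Prioritized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Prioritized Federated Learning, a server trains one model for its priority clients and hopes to improve it with the help of unpaid free clients. A free client cares only about its own loss, so it gains by exaggerating its update. How much can such clients contribute if lying must not pay? We answer this question with the exact constant. For $n$ priority clients and $M$ free clients drawn from an unknown population of smooth, strongly convex losses, the local minimax excess loss over all truthful protocols without payments is
$$\Gamma\Big(\frac{\theta}{n}+\frac{1-\theta}{n+M}\Big)+o(1/n).$$
Here $\Gamma$ measures heterogeneity, and $\theta\in[0,1]$ is the relative squared distance from the honest updates to an explicit convex cone. The lower bound holds for every $M$ when the losses span a finite-dimensional space, and for $M\le n^{3/2}$ in general. We attain it with FedMENU, a protocol that is exactly truthful under every population and at every sample size. We also show that, without verification, a vanishing fraction of misaligned clients can remove the entire gain. For isotropic quadratic losses, verifying one loss value per client at a good warm-up model nearly restores the honest rate.

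## 1 Introduction

Federated Learning (FL) [1] fits one model to many heterogeneous clients. If the client losses $f_z$ are drawn from a population $\pi$, the server wants to minimize
$$F(w):=\mathbb E_{z\sim\pi}f_z(w).$$
With $N$ honest clients, the minimizer of the average loss has excess loss about $\Gamma/N$, where $\Gamma$ measures heterogeneity. This linear speedup is a main reason to recruit more clients.

**Free Clients and Their Incentives.** Ravi and Shomorony [2] introduced Prioritized FL (PFL), in which priority clients define the objective and free clients are rewarded only by the trained model. They ask how to select and incentivize well-aligned free clients while discarding the others. Their algorithm, FedALIGN, admits a free client when its loss is within $\epsilon$ of the priority loss. Their error bound has the form $(C+\theta_T\Gamma)/T+\rho_T$, so free clients shrink the heterogeneity term by a factor $\theta_T$ at the price of a bias $\rho_T$.

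That analysis takes losses and updates at face value. However, a client whose only reward is the model can profit by amplifying its update [3]. This leaves two questions. (1) Can free clients help if reporting truthfully must be in their interest? (2) By what factor can they then shrink the heterogeneity term?

**Proposed Model.** We consider $n$ trusted priority clients and $M$ free clients who may report any admissible loss. The server deploys a single model and makes no payments. The truth must be a best response whatever the population is, since the clients cannot be expected to know it. The server may also be able to verify a coarse label of each client, such as a rounded loss value.

**FedMENU and Our Contributions.** We show that the optimal error is
$$\mathbb E F(\hat w)-F^*=\Gamma\Big(\frac{\theta}{n}+\frac{1-\theta}{n+M}\Big)+o(1/n).\tag{1}$$
Thus free clients can average away a share $1-\theta$ of the heterogeneity, and only priority clients can average away the rest. The reason is that a free client credibly reveals the direction of its gradient, but not its length.

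- **An exactly truthful protocol (Theorem 1).** FedMENU attains (1) without knowing the population. Its main ingredient is a correction that turns approximate truthfulness into exact truthfulness, with no money and no first-order loss of accuracy.
- **A matching lower bound (Theorem 2).** No truthful protocol does better. This includes protocols that punish clients by degrading the model.
- **A limit on discarding clients (Theorem 3).** Without verification, an unknown fraction of misaligned clients of any order larger than $n^{-1/2}$ can force the error back to $\Gamma/n$.

The factor $\theta$ can be very small. For quadratic losses with optima uniform in a $d$-dimensional ball, it equals $(d+1)^{-2}$. An unlimited crowd of free clients then multiplies the effective number of priority clients by exactly $(d+1)^2$.

## 2 Problem Setting and Related Works

Models lie in a compact convex set $W\subset\mathbb R^d$ with nonempty interior. A client of type $z\in\mathcal Z$ has loss $f_z:W\to\mathbb R$. Each type has a label $\sigma(z)$ that the server can verify, where $\sigma$ is a fixed measurable map into a finite set. A constant $\sigma$ means that nothing is verified.

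The priority types $y_1,\dots,y_n$ and the free types $z_1,\dots,z_M$ are independent draws from $\pi$. Individual free clients may therefore be far from the priority objective. Theorem 3 treats the case where their population also differs. The server sees the priority types, and free client $k$ reports any type with label $\sigma(z_k)$. A *protocol* maps these data to a random model $\hat w\in W$. Its *risk* is
$$\mathcal R(\pi):=\mathbb E F(\hat w)-\min_W F,$$
computed under truthful reports.

**Definition 2.1** (Truthfulness). A protocol is *truthful under $\pi$* if, for every $k$ and all $z,z'$ with $\sigma(z)=\sigma(z')$,
$$\mathbb E[f_z(\hat w)\mid k\text{ reports }z]\le\mathbb E[f_z(\hat w)\mid k\text{ reports }z'],$$
where all other clients are drawn from $\pi$ and report truthfully.

This definition covers multi-round algorithms. If such an algorithm has an equilibrium whose strategies do not depend on $\pi$, then simulating those strategies gives a truthful protocol with the same risk.

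**Incentives in FL.** Chakarov et al. [3] and Chen and Wang [4] discourage gradient manipulation through payments and obtain approximate truthfulness. We use no payments and require exact truthfulness.

**Learning without Money.** For rich convex preferences in two or more dimensions, unanimity and dominant-strategy truthfulness force a random dictatorship [5]. Work on strategyproof regression studies restricted models and worst-case approximation guarantees [6, 7]. The closest statistical results we know are [8], on truthful estimation of a one-dimensional mean, and [9], which bounds the asymptotic gain from manipulating the geometric median. Best et al. [10] find optimal mechanisms for a binary decision with many biased senders and a known prior. To our knowledge, (1) is the first sharp efficiency bound for truthful learning with general convex losses.

**Trusted Agents.** Fotakis et al. [11] audit a few agents after seeing their reports and exclude those who lied. Nissim et al. [12] obtain exact truthfulness by restricting how agents may use the outcome. In PFL the trusted clients are fixed in advance, and a free client's report is never checked beyond its label.

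**Borrowed Ideas.** Letting each agent choose a small move of a public outcome goes back to Hylland and Zeckhauser [13]. Centering such moves on trusted data is a control variate, as in prediction-powered inference [14]. Terms that change one agent's incentives and average to zero for the others appear, with money, in [15]. Our lower bounds use the integration by parts behind the van Trees inequality [16].

## 3 FedMENU and Risk Analysis

### 3.1 FedMENU

FedMENU offers the free clients a menu of small model displacements and gives each the item that is best for its reported loss. It then subtracts what the priority clients would have chosen from the same menu. Set
$$\ell=\log n,\quad n_0=\lfloor n/\ell\rfloor,\quad r=n^{-1/3},\quad\gamma=n^{-1/4},\quad\tau=n^{-1/2}\ell^{-3},\quad\beta=\ell^{-10}.$$
Let $R=G/\mu+1$, with $G$ and $\mu$ as in Assumption 1 below.

If $n$ is below a constant $n_*$, or if $M<n_0$, the server minimizes the average priority loss and ignores all reports. Otherwise it uses the first $m=\min\{M,n^2\}$ free clients and sets $N=n+m$ and $\lambda=m/N$. It splits the priority clients into two *pilot* groups and a *reference* group, each of size $n_0$, one *spare* client $y_\circ$, and a *main* group containing the rest. All ties are broken by a fixed order.

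1. **Warm-up.** Let $w_0$ minimize the average loss of the first pilot group, and let $\hat H$ be the Hessian of that average at $w_0$.

2. **Menus.** A menu system assigns to each label $i$ a nonempty set $\mathcal V_i$ of at most $\ell$ points of $n^{-1}\mathbb Z^d$, each of norm at most $R$. Let $b(z)$ minimize $\langle\nabla f_z(w_0),v\rangle$ over $v\in\mathcal V_{\sigma(z)}$. Call $z$ *undecided* if another item comes within $\gamma$ of this minimum. Among the systems that leave at most a fraction $\beta$ of the second pilot group undecided, choose one minimizing that group's average of
$$2\langle\nabla f_z(w_0),b(z)\rangle+b(z)^\top\hat H\,b(z).\tag{2}$$
One-item menus are always feasible.

3. **Aggregation.** Let $w_1$ minimize the average loss of the main group. Test that $\operatorname{dist}(w_0,\partial W)\ge\gamma$, that $\|w_1-w_0\|\le r$, and that at most a fraction $2\beta$ of the main group is undecided. If the test passes, set
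$$u=\big[w_1-\lambda\operatorname{avg}_{\rm main}b\big]+\frac1N\sum_{k=1}^m b(z_k).\tag{3}$$
Otherwise set $u=[w_1]$. Brackets denote rounding to $(nN)^{-1}\mathbb Z^d$.

4. **Correction.** Draw $\hat w$ from the distribution (7) in Appendix A.2. It is a small perturbation of $u$ plus noise of scale $\tau$.

Step 4 is needed because $b(z)$ is the best item at $w_0$, whereas the client cares about the final model.

### 3.2 Risk Analysis

**Assumption 1** (Smooth, strongly convex losses). The type space $\mathcal Z$ is a Borel set of $C^2$ functions on $W$ with $|f_z|\le G$, $\|\nabla f_z\|\le G$, $\mu I\preceq\nabla^2f_z\preceq LI$ for some $\mu>0$, and $L$-Lipschitz Hessians. It may contain all such functions.

For a population $\pi$, let $w^*$ minimize $F$, and put $H=\nabla^2F(w^*)$ and $\langle x,x'\rangle_H=x^\top Hx'$. Define the honest update and the heterogeneity by
$$\xi_z:=-H^{-1}\nabla f_z(w^*),\qquad\Gamma:=\tfrac12\mathbb E_\pi\|\xi\|_H^2.$$
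For quadratic losses with a common Hessian, $\Gamma=F^*-\mathbb E_\pi\min_{\mathbb R^d}f_z$, which is the heterogeneity parameter used in [2].

**Assumption 2** (Regular population). The point $w^*$ is interior to $W$, and $\pi(\|\xi\|\le t)=O(t^c)$ as $t\to0$, for some $c>0$.

The second condition holds, for example, if $\xi$ has a bounded density or takes finitely many nonzero values.

Let $\mathcal C$ be the closed convex cone of fields $\psi\in L^2(\pi;\mathbb R^d)$ such that
$$\langle\xi_z,\psi_z-\psi_{z'}\rangle_H\ge0\quad\text{for }\pi\otimes\pi\text{-almost all }(z,z')\text{ with }\sigma(z)=\sigma(z').\tag{4}$$
Define
$$\theta:=\frac{1}{2\Gamma}\min_{\psi\in\mathcal C}\mathbb E_\pi\|\xi-\psi\|_H^2\in[0,1],$$
and let $\psi^*$ be the minimizer. To rule out protocols that simply guess $w^*$, we measure risk over the neighborhood
$$\mathcal N_n:=\{\pi'\ll\pi:\ |d\pi'/d\pi-1|\le n^{-2/5}\}.$$
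In all limits, $n\to\infty$, $M=M_n$ is an arbitrary sequence, and everything else is fixed.

**Theorem 1** (Truthfulness and risk of FedMENU). *Under Assumption 1, FedMENU is truthful under every population, for all $n$ and $M$. If $\pi$ also satisfies Assumption 2, then*
$$\sup_{\pi'\in\mathcal N_n}\mathcal R(\pi')\le\Gamma\Big(\frac\theta n+\frac{1-\theta}{n+M}\Big)+o(1/n).$$

**Theorem 2** (Lower bound). *Let Assumptions 1 and 2 hold. Suppose that $\pi$-almost all losses lie in one finite-dimensional space of functions, or that $M\le n^{3/2}$. Then any protocols that are truthful under all $\pi'\in\mathcal N_n$ satisfy*
$$\sup_{\pi'\in\mathcal N_n}\mathcal R(\pi')\ge\Gamma\Big(\frac\theta n+\frac{1-\theta}{n+M}\Big)-o(1/n).$$

The first alternative includes all quadratic losses and all problems with a finite sample space.

**The truthful cone $\mathcal C$.** Think of $\psi_z$ as the average displacement of the model caused by reporting $z$. Condition (4) says that, to first order, no type prefers the displacement of another. Plain averaging uses $\psi=\xi$, which usually violates (4), because a client prefers a longer step in its own direction. Theorems 1 and 2 show that orthogonal projection onto $\mathcal C$ is the best possible repair.

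**Misaligned clients.** We now let the free clients include outsiders. Fix types $o_1,\dots,o_d$ of $\pi$-measure zero whose gradients at $w^*$ are linearly independent. Priority clients are drawn from $\pi'\in\mathcal N_n$, which still defines the objective. Free clients are drawn from
$$(1-|\alpha|)\pi'+\sum_{i=1}^d\alpha_i\delta_{o_i},\qquad\alpha\in[a_n,2a_n]^d,\quad|\alpha|:=\sum_i\alpha_i.$$
Truthfulness and risk are defined as before, using these two distributions.

**Theorem 3** (Outsiders remove the gain). *Let Assumptions 1 and 2 hold, let $\sigma$ be constant, and let $a_n\le1/(4d)$ satisfy $a_n\sqrt n\to\infty$. For any $M$, protocols that are truthful under all these pairs $(\pi',\alpha)$ have worst-case risk at least $(\Gamma-o(1))/n$.*

This holds even if the server knows $o_1,\dots,o_d$, so that honest outsiders could simply be deleted. If the outsiders instead carry their own verified label, the server can delete them and apply Theorem 1 to the rest.

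## 4 Examples

**Proposition 4** (The role of gradient lengths). *Under Assumptions 1 and 2, with $\omega=\xi/\|\xi\|_H$,*
$$\mathbb E\operatorname{Var}\big(\|\xi\|_H\mid\omega,\sigma\big)\le2\Gamma\theta\le\mathbb E\operatorname{Var}\big(\|\xi\|_H\mid\sigma\big).$$

*Proof.* The field $\omega\,\mathbb E[\|\xi\|_H\mid\sigma]$ lies in $\mathcal C$, which gives the upper bound. By Lemma A.1, $\psi^*$ is a function of $(\omega,\sigma)$. The closest such function to $\xi$ is $\omega\,\mathbb E[\|\xi\|_H\mid\omega,\sigma]$, which gives the lower bound. ∎

In particular, $\theta>0$ whenever $\xi$ has a density, and the speedup in (1) then saturates at $1/\theta$. In the following examples, $f_z(w)=\frac12\|w-w_z\|^2$ and Assumption 2 holds. Then $\|\xi_z\|=\sqrt{2f_z(w^*)}$ and $F^*=\Gamma$.

**Dimension helps.** Let $w_z$ be uniform in the unit ball, with nothing verified. Length and direction are independent, so the two bounds coincide. Since $\mathbb E\|\xi\|=\frac d{d+1}$ and $\mathbb E\|\xi\|^2=\frac d{d+2}$, we get $\theta=(d+1)^{-2}$.

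**Matching losses make incentives cheap.** Proposition 4 gives
$$\theta\le\frac{\mathbb E\big(\sqrt{f_z(w^*)}-\sqrt\Gamma\big)^2}{\Gamma}\le\frac{\operatorname{Var}f_z(w^*)}{\Gamma^2}.$$
If every client passes FedALIGN's test $|f_z(w^*)-F(w^*)|\le\epsilon$, then $\theta\le(\epsilon/\Gamma)^2$.

**One verified loss value.** Suppose the server verifies $\sigma(z)=\lfloor f_z(\bar w)/\epsilon\rfloor$ at a fixed warm-up model $\bar w$. Within a label, $\|w_z-\bar w\|$ is within $\sqrt{\epsilon/2}$ of a constant. It also differs from $\|\xi_z\|$ by at most $\|\bar w-w^*\|$. Hence
$$\theta\Gamma\le\tfrac12\big(\|\bar w-w^*\|+\sqrt{\epsilon/2}\big)^2\le2\big(F(\bar w)-F^*\big)+\epsilon/2.$$
The share of heterogeneity that free clients cannot remove therefore tends to zero as $\bar w\to w^*$ and $\epsilon\to0$.

## 5 Concluding Remarks

We determined how much unpaid, self-interested clients can improve a prioritized model. Their value is given by one projection, and it can be collected with exact truthfulness. The results also give loss checks two precise roles: a verified loss can certify the length of an update, and it can identify outsiders who would not reveal themselves.

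Our risk bounds are asymptotic in $n$ for fixed dimension. The correction in Step 4 is explicit but not computationally efficient. Truthfulness is an equilibrium property here, and we do not model collusion or participation costs. It remains open whether Theorem 2 holds for infinite-dimensional families of losses and arbitrarily large $M$.

## A Proof of Theorem 1

### A.1 Some definitions and preliminaries

A quantity is *negligible* if it is $O(n^{-s})$ for every $s$. In the next two lemmas and their proofs, inner products and norms are those of $H$ unless stated otherwise. Note that $\|\xi\|\le R_0:=G/\sqrt\mu$.

**Lemma A.1** (The optimal field comes from a menu). *For each label $i$ there is a compact convex set $K_i$ in the ball of radius $R_0$ such that $\psi^*_z=T_{\sigma(z)}(\xi_z)$ almost surely. Here $T_i(x)$ is the point of least norm among the maximizers of $\langle x,\cdot\rangle$ on $K_i$.*

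The map $T_i$ depends only on the direction of $x$. It is Borel, since $T_i(x)$ is the limit as $t\to\infty$ of the projection of $tx$ onto $K_i$.

*Proof.* Fix a label $i$ of positive mass, and let $\Sigma$ be the support of the law of $(\xi,\psi^*)$ given $\sigma=i$. By (4) and continuity, $\langle x,v-v'\rangle\ge0$ for all $(x,v),(x',v')\in\Sigma$. Let $K_i$ be the closed convex hull of $0$ and all such $v'$, intersected with the ball of radius $R_0$.

We claim that $\|x-T_i(x)\|\le\|x-v\|$ for $(x,v)\in\Sigma$. There are three cases.

- If $\langle x,v\rangle\le0$, then $T_i(x)=0$, and $\|x\|\le\|x-v\|$.
- If $\langle x,v\rangle>0$ and $\|v\|\le R_0$, then $v$ is a maximizer. So $T_i(x)$ has the same inner product with $x$ and no larger norm.
- Otherwise put $t=\langle x,v\rangle/\|v\|\le R_0<\|v\|$. Since $R_0v/\|v\|\in K_i$,
$$\|T_i(x)\|^2-2\langle x,T_i(x)\rangle\le R_0^2-2tR_0\le\|v\|^2-2t\|v\|.$$

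The field $T_{\sigma(z)}(\xi_z)$ lies in $\mathcal C$, so it equals $\psi^*$ by uniqueness of the projection. ∎

**Lemma A.2** (Finite menus suffice). *For every $\eta>0$ there are finite menus, with items of Euclidean norm less than $R$, that have the following property. Let $b^*(z)$ maximize $\langle\xi_z,\cdot\rangle$ on the menu of $z$, and let $\operatorname{gap}(z)$ be its margin over the next best item. Then for some $c'>0$,*
$$\mathbb E_\pi\|\xi-b^*\|^2\le2\Gamma\theta+\eta,\qquad\pi(\operatorname{gap}\le t)=O(t^{c'}).$$

*Proof.* Condition on a label of positive mass, and write $T=T_i$ and $\omega=\xi/\|\xi\|$. Fix a small $\alpha>0$. By Lusin's theorem, $T$ is continuous on a compact set $\Omega$ of unit vectors with $\mathbb P(\omega\in\Omega)\ge1-\alpha$. Put $\tilde T(\omega)=T(\omega)+\alpha\omega$. For unit vectors $\omega,\omega'$,
$$\langle\omega,\tilde T(\omega)-\tilde T(\omega')\rangle\ge\tfrac\alpha2\|\omega-\omega'\|^2.\tag{5}$$
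Take a finite $\delta$-net $\{\omega_j\}\subset\Omega$, and any items $v_j$ within $\delta$ of $\tilde T(\omega_j)$.

Let $\omega\in\Omega$, and let $v_j$ be its best item. Comparing with the item of the nearest net point gives $\langle\omega,v_j\rangle\ge\langle\omega,\tilde T(\omega)\rangle-o(1)$ as $\delta\to0$, uniformly on $\Omega$. By (5), $\|\omega-\omega_j\|=o(1)$, and hence $\|v_j-\tilde T(\omega)\|=o(1)$. All vectors involved are bounded, so
$$\mathbb E\|\xi-b^*\|^2\le\mathbb E\|\xi-T(\omega)\|^2+O(\alpha)+o(1).$$
Choosing $\alpha$ and then $\delta$ small gives the first claim and the bound on the norms.

Now draw the $v_j$ independently and uniformly from their $\delta$-balls. For $j\ne j'$, the variable $\langle\omega,v_j-v_{j'}\rangle$ has a density bounded uniformly in $\omega$. By Fubini's theorem, some choice of the items satisfies $\mathbb E_\pi|\langle\omega,v_j-v_{j'}\rangle|^{-1/2}<\infty$ for all $j\ne j'$. For this choice, Markov's inequality gives
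$$\mathbb P(\operatorname{gap}\le t)\le\mathbb P(\|\xi\|\le\sqrt t)+O(t^{1/4}).$$
Assumption 2 completes the proof. ∎

**Lemma A.3** (Expansion of the empirical minimizer). *For $\pi'\in\mathcal N_n$, define $w',H',\xi'$ as $w^*,H,\xi$ were defined for $\pi$. Each differs from its counterpart by $O(n^{-2/5})$, uniformly. If $\tilde w$ minimizes the average of $k\ge n_0$ losses drawn from $\pi'$, then outside an event of negligible probability,*
$$\|\tilde w-w'\|=O(\ell/\sqrt k),\qquad\tilde w-w'=\operatorname{avg}\xi'+O(\ell^2/k).$$

*Proof.* The gradient of the $\pi'$-objective at $w^*$ is $O(n^{-2/5})$. Strong convexity and Assumption 1 give the first claim.

By Hoeffding's inequality, the empirical gradient and Hessian at $w'$ are within $O(\ell/\sqrt k)$ of $0$ and $H'$, outside an event of negligible probability. Strong convexity then bounds $\|\tilde w-w'\|$. In particular $\tilde w$ is interior, so the empirical gradient vanishes there. Expanding this equation around $w'$ gives the last claim. ∎

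### A.2 The correction and exact truthfulness

This subsection uses only Assumption 1. All constants are independent of the population and the data.

Fix an integer $Q$ with $W\subset(-Q/4,Q/4)^d$. We work on the finite torus $\mathbb T=(nN)^{-1}\mathbb Z^d/Q\mathbb Z^d$, which has $n^{O(1)}$ points. A point $x\in\mathbb T$ is deployed by projecting its representative in $[-Q/2,Q/2)^d$ onto $W$, and $f_z(x)$ denotes the resulting loss.

Let $|x|$ be the Euclidean distance from $x$ to $0$ on the torus. Let $\mathsf U$ be the uniform distribution on $\mathbb T$, and let $p$ be the distribution with $p(x)\propto e^{-|x|/\tau}$. Since $p(x)\le e^{-|x|/\tau}$, the $p$-mass of $\{|x|>\tau\ell^2\}$ is negligible.

The uncorrected output distribution is $u$ plus two independent noise terms:
$$A(w):=\sum_xp(x-u)\,p(w-x).$$
Suppose a client could choose its item after seeing everything except the second noise term. At the point $x$ it would choose
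$$a(z,x):=\arg\min_{v\in\mathcal V_{\sigma(z)}}\sum_{x'}p(x')f_z(x+v/N+x').$$
If the test in Step 3 passes, put $u_k=u-b(z_k)/N$, which does not depend on $z_k$, and define
$$B_k(z)(w):=\sum_xp(x-u_k)\,p\big(w-x-a(z,x)/N\big).$$
If the test fails, put $B_k(z)=A$. In both cases, for all values of the other data and all $z,z'$ with the same label,
$$\sum_wf_z(w)B_k(z)(w)\le\sum_wf_z(w)B_k(z')(w).\tag{6}$$

We now make every client face its own $B_k$ in expectation. Let $D_k(z)=B_k(z)-A|_{z_k=z}$, and set
$$\Delta:=\sum_{k=1}^m\Big(D_k(z_k)-\operatorname{avg}_{y\in{\rm ref}}D_k(y)\Big).$$
The vector $A+\Delta$ has total mass one, but it may have negative entries. Call the data *bad* if $A+\Delta+n^{-3}\mathsf U$ has a negative entry, and put $\Lambda=\Delta\,\mathbf 1\{\text{bad}\}$.

Dropping $\Lambda$ would disturb the incentives, so we replace it by a symmetrized version. Put $z$ in free slot $k$. Let $\bar\Lambda_k(z)$ be the average of $\Lambda$ over all permutations of the types in the other $m-1$ free slots, the main group and the reference group. Step 4 draws from
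$$\nu:=(1-n^{-2})\Big(A+\Delta-\Lambda+\sum_{k=1}^m\big(\bar\Lambda_k(z_k)-\bar\Lambda_k(y_\circ)\big)\Big)+n^{-2}\mathsf U.\tag{7}$$

**Lemma A.4** (Bad arrangements are rare). *Fix any pilot data, any $k$ and $z$, and any list of types for the permuted slots. The fraction of permutations that produce bad data is negligible, uniformly in these choices.*

We prove this lemma in Section A.4.

**The vector $\nu$ is a distribution.** Each of $\Delta$, $\Lambda$ and $\bar\Lambda_k$ has total mass zero, so $\nu$ has mass one. By the definition of bad data, $A+\Delta-\Lambda\ge-n^{-3}\mathsf U$.

The entries of $\Delta$ are at most $2m$ in absolute value. By Lemma A.4, every entry of the sum over $k$ in (7) is therefore negligible. Choose $n_*$ so that this sum is at least $-n^{-3}\mathsf U$ for all $n\ge n_*$. Then $\nu\ge0$ for all data.

**Truthfulness.** Let client $j\le m$ report $z$, and let all other clients be independent truthful draws from an arbitrary population. Write $\mathbb E^z$ for the expectation.

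For $k\ne j$, the map $D_k(\cdot)$ depends on neither $z_k$ nor the reference group. These types have the same law, so the $k$th term of $\Delta$ has mean zero. Similarly, $\bar\Lambda_k(\cdot)$ depends on neither $z_k$ nor $y_\circ$, so $\bar\Lambda_k(z_k)-\bar\Lambda_k(y_\circ)$ has mean zero.

For $k=j$, we have $A+D_j(z)=B_j(z)$. The permuted slots are exchangeable given the pilot data, so $\mathbb E^z\bar\Lambda_j(z)=\mathbb E^z\Lambda$. The remaining terms do not depend on $z$. Hence
$$\mathbb E^z\nu=(1-n^{-2})\,\mathbb E B_j(z)+\text{a vector independent of }z.$$
By (6), the truth is a best response. Clients whose reports are ignored are indifferent. This proves the first claim of Theorem 1.

### A.3 The risk of FedMENU

If $M<n_0$, Lemma A.3 gives risk $(\Gamma+o(1))/n$, which is the claimed bound because $M=o(n)$. Assume now that $M\ge n_0$. All estimates below are uniform over $\pi'\in\mathcal N_n$.

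Under truthful reports, $\Delta$ and the sum over $k$ in (7) have mean zero. Also $\mathbb E\Lambda$ is negligible, by exchangeability and Lemma A.4. So the risks of $\nu$ and $A$ differ by $O(n^{-2})$, and it suffices to study $A$. Losses are bounded, so we may discard events of negligible probability.

**The selected menus.** Lemma A.3 and Hoeffding's inequality give $\|w_0-w^*\|=o(r)$, $\|w_1-w^*\|=o(r)$ and $\|\hat H-H\|=o(1)$.

There are $\exp(O(\ell^2))$ menu systems. Condition on the first pilot group and take a union bound. For all systems simultaneously, the undecided fraction and the average of (2) in the second pilot group are within $O(\ell^2/\sqrt n)$ of their $\pi'$-means. Since $\langle\nabla f_z(w^*),v\rangle=-\langle\xi_z,v\rangle_H$, the average of (2) equals
$$\mathbb E_\pi\|\xi-b\|_H^2-2\Gamma+o(1).$$

Fix $\eta>0$ and round the menus of Lemma A.2 to $n^{-1}\mathbb Z^d$. Rounding, and replacing $w^*$ by $w_0$, change the value of each item by $O(r)=o(\gamma)$. So every type with gap above $2\gamma$ is decided and chooses the rounded version of $b^*(z)$. The other types have mass $O(\gamma^{c'})=o(\beta)$, so this system is feasible in Step 2. The selected system therefore satisfies
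$$\mathbb E_\pi\|\xi-b\|_H^2\le2\Gamma\theta+\eta+o(1).\tag{8}$$
Its undecided mass is at most $\beta+o(\beta)$, so the test in Step 3 passes outside a negligible event.

**The error.** By (3) and Lemma A.3, $u-w'=X+O(\ell^2/n)$, where
$$X:=\operatorname{avg}_{\rm main}(\xi'-\lambda b)+\lambda\operatorname{avg}_{\rm free}b.$$
Given the pilot data, $X$ has mean zero and its two averages are independent. The main group has size $n(1-o(1))$, and $\lambda^2/m=\lambda(1-\lambda)/n$. Thus
$$\begin{aligned}
n\,\mathbb E\big[\|X\|_H^2\mid\text{pilot}\big]&\le\mathbb E_\pi\|\xi-\lambda b\|_H^2+\lambda(1-\lambda)\mathbb E_\pi\|b\|_H^2+o(1)\\
&=2\Gamma(1-\lambda)+\lambda\,\mathbb E_\pi\|\xi-b\|_H^2+o(1).
\end{aligned}$$
Outside a negligible event, $\|X\|=O(\ell/\sqrt n)$ and the added noise has norm at most $2\tau\ell^2=o(n^{-1/2})$. The noisy point then lies in $W$. Taylor expansion at $w'$ and (8) give
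$$n\mathcal R(\pi')\le\Gamma(1-\lambda+\lambda\theta)+\eta/2+o(1).$$
Finally, $|\lambda-M/(n+M)|\le1/n$ and $\eta$ is arbitrary. This proves Theorem 1. ∎

### A.4 Proof of Lemma A.4

If the test in Step 3 fails, then $\Delta=0$ and the data are not bad. We may therefore assume $\operatorname{dist}(w_0,\partial W)\ge\gamma$. Given the pilot data, the functions $a$ and $b$ are fixed.

**Decided types need no correction.** Let $z$ be decided, let $x$ be within $4r$ of $w_0$, and let $v\ne b(z)$ be in the menu of $z$. For $|x'|\le r$, both points in the next display are within $6r<\gamma$ of $w_0$, and so lie in $W$. The mean value theorem gives
$$f_z(x+v/N+x')-f_z(x+b(z)/N+x')\ge\frac{\gamma-12LRr}{N}\ge\frac{\gamma}{2N}.$$
The remaining $x'$ have negligible $p$-mass. Hence $a(z,x)=b(z)$ for large $n$.

Define
$$g_{x,w}(z):=N\tau\,\frac{p(w-x-a(z,x)/N)-p(w-x-b(z)/N)}{p(w-x)}.$$
A shift of length at most $R/N$ changes $p$ by a factor between $e^{-R/(N\tau)}$ and $e^{R/(N\tau)}$, and $N\tau\to\infty$. So $|g_{x,w}|\le4R$. For $x$ within $4r$ of $w_0$, the function $g_{x,w}$ vanishes on decided types.

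**Concentration.** Let $g$ be a function with $|g|\le1$, such that $|g|$ has average at most $v$ over the list. Each of the three permuted groups has at least $n_0-1$ members. By Bernstein's inequality, each group average of $g$ is within
$$O\big(\sqrt{v\ell^3/n}+\ell^3/n\big)\tag{9}$$
of the list average, except with probability $2e^{-\ell^2}$. The inequality applies because exponential moments of a sum sampled without replacement are at most those with replacement [17, Theorem 4]. Including the fixed slot $k$ changes the free average by $O(\ell/n)$, which (9) absorbs.

If more than a fraction $3\beta$ of the list is undecided, then by (9) the test fails outside a negligible event. Otherwise, apply (9) to the indicator of being undecided, to the coordinates of $b/R$, and to $g_{x,w}/(4R)$. There are polynomially many such functions. So, outside a negligible event, either the test fails or all of the following hold.

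- At most a fraction $4\beta$ of the free group, and of the reference group, is undecided.
- The point $u$ is within $3r$ of $w_0$, by (3).
- For all $w$ and all $x$ within $4r$ of $w_0$,
$$\big|\operatorname{avg}_{\rm free}g_{x,w}-\operatorname{avg}_{\rm ref}g_{x,w}\big|=O\big(\sqrt{\beta\ell^3/n}\big).$$

**Bounding the correction.** In the latter case,
$$\Delta(w)=\sum_xp(w-x)\cdot\frac1{N\tau}\sum_{j=1}^mp(x-u_j)\Big(g_{x,w}(z_j)-\operatorname{avg}_{\rm ref}g_{x,w}\Big).$$
The terms with $|x-u|>r$ have a negligible sum. Every other $x$ is within $4r$ of $w_0$. For these, write $p(x-u_j)=p(x-u)(1+O(1/(N\tau)))$. Since $n,m\le N$, the factor multiplying $p(w-x)$ has absolute value at most
$$p(x-u)\cdot O\Big(\frac{\sqrt{\beta\ell^3/n}}{\tau}+\frac{\beta}{n\tau^2}\Big)=p(x-u)\cdot O(\ell^{-1/2}).$$
Thus $|\Delta(w)|$ is at most $O(\ell^{-1/2})A(w)$ plus a negligible term. For large $n$ this is at most $A(w)+n^{-3}\mathsf U(w)$, so the data are not bad. ∎

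## B Proof of Theorem 2

Change coordinates so that $H=I$, and put $\lambda=M/(n+M)$. We only need to consider those $n$ for which the worst-case risk is at most $\Gamma/n$.

### B.1 Some definitions and preliminaries

Let $\kappa(z,z')\ge0$ be bounded and measurable, and let it vanish when $\sigma(z)\ne\sigma(z')$. Define
$$\chi(z):=\int\big(\kappa(z',z)\xi_{z'}-\kappa(z,z')\xi_z\big)\pi(dz').$$
This field is bounded and has mean zero. For every $\psi\in L^2(\pi;\mathbb R^d)$,
$$\mathbb E_\pi\langle\chi,\psi\rangle=\iint\kappa(z,z')\langle\xi_z,\psi_{z'}-\psi_z\rangle\,\pi(dz)\pi(dz').\tag{10}$$
So these fields form a convex cone whose polar is $\mathcal C$. By the bipolar theorem, they are dense in the polar of $\mathcal C$. That polar contains $\xi-\psi^*$, which is orthogonal to $\psi^*$. Given $\eta>0$, we can therefore fix $\kappa$ with
$$\mathbb E_\pi\|\xi-\chi\|^2\le\mathbb E_\pi\|\psi^*\|^2+\eta=2\Gamma(1-\theta)+\eta.\tag{11}$$

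Write $f_z(w)=f_z(w^*)-\langle\xi_z,w-w^*\rangle+q_z(w)$, where $0\le q_z(w)\le C\|w-w^*\|^2$. Set
$$t(z,w):=\int\big(\kappa(z',z)q_{z'}(w)-\kappa(z,z')q_z(w)\big)\pi(dz').$$
The function $t$ has $\pi$-mean zero in $z$, is uniformly Lipschitz in $w$, and satisfies $|t(z,w)|\le C\|w-w^*\|^2$.

In the finite-dimensional case, choose a basis $q^1,\dots,q^J$ from among the remainders of the losses in that space. Then $t(z,w)=\sum_jt_j(z)q^j(w)$ for $\pi$-almost all $z$, with each $t_j$ bounded and of mean zero.

**A local prior.** Put $\varphi=\xi-\lambda(\xi-\chi)$. Let $s_1,\dots,s_d$ be its coordinates. In the finite-dimensional case, append $t_1,\dots,t_J$ to this list. Define
$$\pi_h=\rho_h\pi,\qquad\rho_h=1+\sum_jh_js_j.$$
Draw the $h_j$ independently, each as $c_0n^{-2/5}$ times a variable with density proportional to $(1-x^2)^4$ on $[-1,1]$. For a small constant $c_0$, we have $\pi_h\in\mathcal N_n$.

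Let $S^0_j$ be the derivative in $h_j$ of the log prior density. Its $L^4$ norm is $O(n^{2/5})$. For a bounded function $s$ of $\pi$-mean zero, define
$$S^P(s)=\sum_{i=1}^n\frac{s(y_i)}{\rho_h(y_i)},\qquad S^F(s)=\sum_{k=1}^M\frac{s(z_k)}{\rho_h(z_k)}.$$
Given $h$, these are independent sums of centered terms. The joint log density of $h$ and the data has derivative $S^0_j+S^P(s_j)+S^F(s_j)$ in $h_j$. Integration by parts gives
$$\mathbb E\big[\Phi(\hat w,h)\big(S^0_j+S^P(s_j)+S^F(s_j)\big)\big]=-\mathbb E\,\partial_{h_j}\Phi(\hat w,h)\tag{12}$$
for bounded $\Phi$ with a bounded continuous derivative in $h$.

Let $w(h)$ minimize the $\pi_h$-objective, and put $e=\hat w-w(h)$. Strong convexity and the risk bound give
$$\mathbb E\|e\|^2=O(1/n),\qquad\mathbb E\|\hat w-w^*\|^2=O(n^{-4/5}).$$
The implicit function theorem gives $\partial_{h_j}w(h)=\mathbb E_\pi[s_j\xi]+o(1)$, uniformly in $h$. Apply (12) with $\Phi=e_j$ and sum over $j\le d$. With $S^0=(S_1^0,\dots,S_d^0)$, we get
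$$\mathbb E\langle e,S^0+S^P(\varphi)+S^F(\varphi)\rangle=\mathbb E_\pi\langle\xi,\varphi\rangle+o(1).\tag{13}$$

Finally, let $q$ be any function on $W$ with $|q(w)|\le C\|w-w^*\|^2$. Since $W$ is bounded, $\|q(\hat w)\|_{L^{4/3}}=O(n^{-3/5})$. By (12) and Hölder's inequality,
$$\mathbb E[q(\hat w)S^F(s_j)]=-\mathbb E\big[q(\hat w)(S^0_j+S^P(s_j))\big]=O(n^{-1/10}).\tag{14}$$
This estimate does not depend on $M$.

### B.2 The incentive constraint

**Lemma B.1.** *We have $\mathbb E\langle e,S^F(\chi)\rangle\le o(1)$.*

*Proof.* Let $\mathbb E^{k,z}_h$ denote expectation under $\pi_h$ when client $k$ reports $z$. For $z,z'$ with the same label, truthfulness says
$$\big\langle\xi_z,\mathbb E_h^{k,z'}\hat w-\mathbb E_h^{k,z}\hat w\big\rangle\le\mathbb E_h^{k,z'}q_z(\hat w)-\mathbb E_h^{k,z}q_z(\hat w).$$
Integrate against $\kappa(z,z')\pi(dz)\pi(dz')$, use (10), sum over $k$, and average over $h$. Since $S^F(\chi)$ is centered given $h$, this yields
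$$\mathbb E\langle e,S^F(\chi)\rangle=\mathbb E\langle\hat w,S^F(\chi)\rangle\le\mathbb E\sum_{k=1}^M\frac{t(z_k,\hat w)}{\rho_h(z_k)}.$$
In the finite-dimensional case, the right side is $\sum_j\mathbb E[q^j(\hat w)S^F(t_j)]$, which is $o(1)$ by (14).

If $M\le n^{3/2}$, apply Hoeffding's inequality given $h$ at each point of an $n^{-2}$-net of $W$, and use the Lipschitz property of $t$. Outside a negligible event, for all $w\in W$,
$$\Big|\sum_k\frac{t(z_k,w)}{\rho_h(z_k)}\Big|\le C\ell\sqrt M\big(\|w-w^*\|^2+n^{-4}\big)+CMn^{-2}.$$
At $w=\hat w$, this bound has expectation $O(\ell\,n^{3/4-4/5})=o(1)$. ∎

### B.3 Completing the proof

Let $S=S^0+S^P(\varphi)+S^F(\varphi-\chi)$. By (13) and Lemma B.1,
$$\mathbb E\langle e,S\rangle\ge\mathbb E_\pi\langle\xi,\varphi\rangle-o(1).$$
We have $\varphi-\chi=(1-\lambda)(\xi-\chi)$ and $M(1-\lambda)^2=n\lambda(1-\lambda)$. Hence $\mathbb E\|S\|^4=O(n^2)$, and
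$$\tfrac1n\mathbb E\|S\|^2=\mathbb E_\pi\|\varphi\|^2+\lambda(1-\lambda)\mathbb E_\pi\|\xi-\chi\|^2+o(1).$$
Let $\tilde e=e\,\mathbf 1\{\|e\|\le n^{-1/10}\}$. Then $\mathbb P(\tilde e\ne e)=O(n^{-4/5})$, so Hölder's inequality gives $\mathbb E|\langle e-\tilde e,S\rangle|=O(n^{-1/10})$. Expanding $\|\tilde e-S/n\|^2\ge0$ gives
$$n\,\mathbb E\|\tilde e\|^2\ge2\mathbb E\langle\tilde e,S\rangle-\tfrac1n\mathbb E\|S\|^2\ge2\Gamma-\lambda\,\mathbb E_\pi\|\xi-\chi\|^2-o(1).\tag{15}$$
By Taylor expansion at $w(h)$, the excess loss is at least $(\frac12-o(1))\|\tilde e\|^2$. The worst-case risk is at least its average under the prior. With (11), this gives
$$n\sup_{\pi'\in\mathcal N_n}\mathcal R(\pi')\ge\Gamma(1-\lambda+\lambda\theta)-\eta/2-o(1).$$
Since $\eta$ is arbitrary, Theorem 2 follows. ∎

## C Proof of Theorem 3

Again take $H=I$ and assume that the worst-case risk is at most $\Gamma/n$. Use the prior on $h$ from Appendix B, now with $s_1,\dots,s_d$ the coordinates of $\xi$. Draw each $\alpha_i$ independently from the same density, rescaled to $[a_n,2a_n]$. Let $S^F$ sum only over the free clients who are not outsiders. It is still the free clients' score for $h$, so (12), (13) and (14) hold with $\varphi=\xi$.

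Fix $i$ and $j$. For a small constant $c_1>0$, both measures $(\rho_h\pm c_1s_j)\pi$ are probability distributions. An outsider of type $o_i$ cannot gain by drawing its report from either one. Therefore
$$\mathbb E^{k,o_i}_{h,\alpha}f_{o_i}(\hat w)-\int\mathbb E^{k,z}_{h,\alpha}f_{o_i}(\hat w)\,\pi_h(dz)\le\pm c_1\int s_j(z)\,\mathbb E^{k,z}_{h,\alpha}f_{o_i}(\hat w)\,\pi(dz).$$
Summed over $k$, the left side is $\partial_{\alpha_i}\mathbb E_{h,\alpha}f_{o_i}(\hat w)$. Multiplying by $1-|\alpha|$ gives
$$c_1\big|\mathbb E_{h,\alpha}[f_{o_i}(\hat w)S^F(s_j)]\big|\le-(1-|\alpha|)\,\partial_{\alpha_i}\mathbb E_{h,\alpha}\big[f_{o_i}(\hat w)-f_{o_i}(w(h))\big],$$
where we used that $w(h)$ does not depend on $\alpha$.

The expectation on the right is $O(n^{-1/2})$, uniformly in $h$ and $\alpha$, because $f_{o_i}$ is Lipschitz. Averaging over the prior and integrating by parts in $\alpha_i$ gives
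$$\mathbb E[f_{o_i}(\hat w)S^F(s_j)]=O(n^{-1/2}/a_n)=o(1).$$
By (14), the remainder $q_{o_i}$ contributes $o(1)$ to the left side. Thus $\langle\xi_{o_i},\mathbb E[\hat w\,S^F(s_j)]\rangle=o(1)$ for all $i$ and $j$. The vectors $\xi_{o_i}$ span $\mathbb R^d$, so $\mathbb E\langle e,S^F(\xi)\rangle=o(1)$.

Now put $S=S^0+S^P(\xi)$. By (13), $\mathbb E\langle e,S\rangle=2\Gamma+o(1)$. Also $\mathbb E\|S\|^2=n(2\Gamma+o(1))$ and $\mathbb E\|S\|^4=O(n^2)$. The truncation argument and the first inequality in (15) give $n\,\mathbb E\|\tilde e\|^2\ge2\Gamma-o(1)$. Hence the worst-case risk is at least $(\Gamma-o(1))/n$. ∎
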